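# Optimal Sample Size Trade-offs for Imbalanced Classification with General Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In imbalanced classification, positive examples are scarce and negative examples are cheap. Standard distribution-free bounds ask for a number of positives proportional to the VC dimension, however many negatives are available. We determine how far one kind of example can replace the other in realizable PAC learning, for every concept class and every pair of finite sample sizes, up to universal constants. The answer is a combinatorial quantity that we call the swap dimension. A Sauer-type lemma shows that it can be estimated by counting labelings with few positives. We then derive two consequences for learning with $n_1$ positives and $n_0\ge n_1$ negatives. First, there are VC classes whose optimal false positive rate is a fractional power of $1/n_0$, with an exponent that grows linearly in $n_1$. Second, for $s$-sparse halfspaces in $\mathbb R^p$, the optimal worst-class error is of order $(s/n_1)\{1+\log(p/s)/\log(en_0/n_1)\}$. Any learner that outputs a halfspace has error at least of order $s\log(ep/s)/n_1$.

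## 1 Introduction

A classification problem is imbalanced when the training set has far fewer positive examples than negative ones. This is the usual situation in disease screening, fraud detection and fault monitoring. Another negative example costs little in these applications, whereas another positive example may take months to obtain. The two kinds of error are also judged separately, since a classifier that never raises an alarm has a small overall error. It is natural to ask how many positive examples can be saved by collecting more negative ones.

Several results suggest that the saving is small. For logistic regression with rare events, Wang (2020) showed that the number of positives sets the order of the estimation error. Chatterji et al. (2023) proved that discarding the excess majority examples is minimax optimal in a nonparametric model. The bounds of Aghbalou et al. (2024) for VC classes are also governed by the size of the minority class.

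The distribution-free form of the question belongs to the two-sample PAC model (Kearns et al., 1987):

*Given a concept class, which false negative and false positive rates can be guaranteed with $n_1$ positive and $n_0$ negative examples?*

Only parts of the answer are known. The VC dimension governs the total sample size (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016), and the one-sample and two-sample models are polynomially equivalent (Haussler et al., 1991). The case where one sample is empty has its own theory (Natarajan, 1987; Kivinen, 1995; Ben-David et al., 2026). For learning from positive and unlabeled data, Mansouri and Ben-David (2025) introduced the claw number, which bounds one sample size from below when the other is unlimited. Helmbold et al. (2000) studied trade-offs between the two kinds of mistakes in online learning, where simple classes such as halfspaces have no finite mistake bound. To our knowledge, no characterization is known when both samples are finite and of different sizes.

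A small example shows that a trade-off exists. Suppose that one of $p$ binary features equals the label. The negatives eliminate every feature whose false positive rate is much larger than $(\log p)/n_0$. At false positive level $\epsilon_0$, we can then afford to flag a point whenever a fraction $\theta\approx(\log p)/(\epsilon_0n_0)$ of the remaining features fire on it. Each missed positive leaves at most a fraction $\theta$ of these features, so at most $\log p/\log(1/\theta)$ positives are missed. This asymmetric form of halving is familiar from online learning (Littlestone, 1988; Helmbold et al., 2000). It uses only the cardinality of the class, and it gives no lower bound.

We answer the question for all classes, and obtain the following results.

- We define the swap dimension and prove that it determines the achievable error rates at every pair of sample sizes, up to universal factors and additive terms of order $1/n_1$ and $1/n_0$.
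- We prove a Sauer-type lemma and a converse for this dimension. They reduce the trade-off to a counting problem, up to a factor of order $\log(1/\epsilon_0)$.
- We construct VC classes whose optimal false positive rate tends to zero polynomially, but more slowly than $1/n_0$.
- We compute the trade-off for sparse halfspaces and for conjunctions. For sparse halfspaces, a polynomial imbalance removes the $\log p$ cost of variable selection from the number of positives. No learner that outputs a linear classifier can do this.

Section 2 describes the model. Section 3 treats general classes, and Section 4 treats sparse models. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background and model setup

Logarithms are natural unless a base is shown, and $\asymp$ denotes equality up to universal factors. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$, and we identify a set with its indicator. A concept class $\mathcal H$ is a nonempty family of subsets of a domain $\mathcal X$. Its *traces* on a finite set $S$ are the members of $\mathcal H_S=\{h\cap S:h\in\mathcal H\}$. We assume that equality of points and realizability of a given labeling of $(x_1,\dots,x_k)$ are measurable conditions. This holds on countable domains and for halfspaces.

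A pair of distributions $(P_1,P_0)$ is *realizable* if some $h\in\mathcal H$ has $P_1(h)=1$ and $P_0(h)=0$. A learner receives $n_1\ge1$ independent draws from $P_1$ and $n_0\ge1$ independent draws from $P_0$. It may be randomized and may output any set $\hat h$. Its errors are
$$
\mathrm{FN}(\hat h)=1-P_1(\hat h),\qquad \mathrm{FP}(\hat h)=P_0(\hat h).
$$
We call $(n_1,n_0,\epsilon_1,\epsilon_0)$ *achievable* if some learner has $\mathrm{FN}\le\epsilon_1$ and $\mathrm{FP}\le\epsilon_0$ with probability at least $7/8$ under every realizable pair. Throughout,
$$
a_1=\epsilon_1n_1,\qquad a_0=\epsilon_0n_0 .
$$

The baseline is the one-inclusion predictor of Haussler et al. (1994). Suppose that $\mathcal H$ has VC dimension at most $d$. On any finite sequence labeled by a concept, at most $d$ of the leave-one-out predictions of this rule are wrong. Exchangeability within each sample gives
$$
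\mathbb E\,\mathrm{FN}\le\frac d{n_1+1},\qquad \mathbb E\,\mathrm{FP}\le\frac d{n_0+1}. \tag{1}
$$
Thus $\min(a_1,a_0)\ge16d$ is sufficient. In this bound, additional negatives do not reduce the false negative rate.

## 3 Optimal trade-off for general concept classes

A positive point is hard to recover when it is missing from the sample and many other points could take its place. We count such points.

**Definition 1.** Let $\mathcal F\subseteq\mathcal H_S$ be a nonempty family of traces of equal size, and let $b\ge1$ be an integer. A point $x\in B\in\mathcal F$ is *$b$-swappable* if at least $b$ points $z\in S\setminus B$ satisfy $B-x+z\in\mathcal F$. Let $\nu_b(B;\mathcal F)$ be the number of such points in $B$. The *swap dimension* is
$$
\kappa(m,n,b)=\max_{S,\mathcal F}\ \min_{B\in\mathcal F}\nu_b(B;\mathcal F),
$$
where the maximum is over families whose members satisfy $|B|\le m$ and $|S\setminus B|\le n$.

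The swap dimension is nondecreasing in $m$ and $n$, and nonincreasing in $b$. Its closest relatives are the pseudo-cubes of multiclass and list learning (Daniely and Shalev-Shwartz, 2014; Charikar and Pabbaraju, 2023). Our families have no fixed coordinates, only some of their points need to be swappable, and the size of $S$ matters.

For an example, define an *$r\times t$ array* to be $r$ disjoint rows of $t$ points, such that every subset meeting each row at most once is a trace on their union. In a $2k\times t$ array, take all such subsets of size $k$. Every point can be swapped for any point of the $k$ unused rows. Hence a class with a $2k\times t$ array satisfies
$$
\kappa(k,2kt,kt)\ge k. \tag{2}
$$

Our learner is built from the following asymmetric version of the one-inclusion predictor.

> **Algorithm 1 (Peeling rule).** The inputs are the set $A$ of observed positives, the set $Z$ of observed negatives, a test point $x$, and an integer $b\ge1$.
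>
> 1. If $x\in A\cup Z$, return its observed label. Otherwise put $B=A+x$ and $S=B\cup Z$, and let $\mathcal F_0$ consist of all traces on $S$ of size $|B|$. If $B\notin\mathcal F_0$, return 0.
> 2. For $j=0,1,\dots$, obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by deleting all minimizers of $\nu_b(\cdot\,;\mathcal F_j)$. Stop at the step $j$ that deletes $B$.
> 3. Return 0 if $x$ is $b$-swappable in $B$ relative to $\mathcal F_j$, and return 1 otherwise.

**Theorem 1.** Let $\mathcal H$ be any class, let $b\ge2$ be an integer, and put $\kappa=\kappa(n_1,n_0,b)$.

1. *Upper bound.* For every $\delta\in(0,1)$, there is a learner such that, under every realizable pair, with probability at least $1-\delta$,
$$
\mathrm{FN}\le\frac{20\kappa+40\log(6/\delta)}{n_1},\qquad
\mathrm{FP}\le\frac{20b+40\log(6/\delta)}{n_0}.
$$
2. *Lower bound.* If $(n_1,n_0,\epsilon_1,\epsilon_0)$ is achievable and $\epsilon_0\le b/(64n_0)$, then
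$$
\epsilon_1\ge\frac{\kappa-1}{64n_1}.
$$

Taking $\delta=1/8$ and using $40\log48<160$ gives the following form.

**Corollary 1.** Let $\epsilon_1^*$ be the infimum of the achievable false negative rates for given $(n_1,n_0,\epsilon_0)$. If $a_0\ge320$, then
$$
\frac{\kappa(n_1,n_0,\lceil64a_0\rceil)-1}{64n_1}\le\epsilon_1^*\le
\frac{20\,\kappa(n_1,n_0,\lfloor a_0/40\rfloor)+160}{n_1}.
$$

**Remark 1.** As $b$ varies, the points $(\kappa(n_1,n_0,b)/n_1,\ b/n_0)$ describe the boundary of the achievable region. The lower bound holds for each individual class and for all learners. Theorem 1 also shows that the confidence level $7/8$ is immaterial. Applying part 2 and then part 1 turns any achievable quadruple into a learner with confidence $1-\delta$ and errors $O\{\epsilon_y+\log(6/\delta)/n_y\}$, $y=0,1$, at the same sample sizes.

### 3.1 Counting labelings with few positives

The VC dimension is usually estimated through the growth function. The corresponding tool here is
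$$
\Pi(n,k)=\max_{|S|\le n}\#\{B\in\mathcal H_S:|B|=k\}.
$$
Such counts are well studied for geometric classes (Clarkson and Shor, 1989).

**Theorem 2.** For every class and all positive integers $m,n,b,k$, the following hold.

1. If $k\le b$ and $\kappa(m,n,b)\ge k$, then $\Pi(n,k)\ge\binom bk$.
2. If $k\le2b\le n$, then
$$
\Pi(n,k)\le2\Big(\frac n{2b}\Big)^{4\kappa(k,n,b)+1}\frac{(4b)^k}{k!}.
$$

Part 2 plays the role of the Sauer–Shelah lemma: the swap dimension bounds the exponent of $n/b$. To combine the two parts, let $D(n,b)$ be the largest integer $k\le b/5$ such that $\Pi(n,j)\ge\binom bj$ for all $1\le j\le k$.

**Corollary 2.** If $n\ge2b$, then
$$
\min\{\kappa(m,n,b),\lfloor b/5\rfloor\}\le D(n,b),
$$
$$
\min\{m,D(n,10b)\}\le1+\{4\kappa(m,n,b)+1\}\log_2\frac n{2b}.
$$

In Corollary 1, the ratio $n_0/b$ is of order $1/\epsilon_0$. Thus, when $a_1$ is small compared with $a_0$, counting determines the trade-off up to a factor of order $\log(1/\epsilon_0)$. At a fixed false positive level, this factor is a constant.

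**Remark 2.** The logarithm in Corollary 2 cannot be removed. A class of $\binom{5k}k$ disjoint sets of size $k$ has swap dimension at most one. For $n=k\binom{5k}k$, however, it has $D(n,5k)=k\asymp\log n$.

### 3.2 Limitation of shattering-type dimensions

The VC dimension, the claw number and arrays all require a complete pattern of labelings. The resulting bounds have the form "dimension divided by sample size". The next theorem shows that the true trade-off need not have this form.

**Theorem 3.** For every integer $d\ge1$, there is a class of VC dimension $d$ on a countable domain with the following property. Fix $n_1$ and $\epsilon_1\le1/100$ with $200\le a_1\le d/100$. For all sufficiently large $n_0$, the infimum $\epsilon_0^*$ of the achievable false positive rates satisfies
$$
n_0^{-33a_1/d}\le\epsilon_0^*\le n_0^{-a_1/(2000d)} .
$$

For this class, additional positives improve the *exponent* of the false positive rate. The proof also shows that the class has no $2\times5d$ array, although its swap dimension equals $d$ for arbitrarily large $b$. Arrays therefore cannot replace the families in Definition 1.

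## 4 Optimal trade-off for sparse models

A sparse model is a union of many small models. Suppose that $\mathcal H=\mathcal H^1\cup\dots\cup\mathcal H^M$, where each $\mathcal H^j$ has VC dimension at most $d$ and $d\ge1$. Such classes admit a simpler learner. It combines a large promotion factor, as in Winnow (Littlestone, 1988), with the progressive mixture rule (Yang, 2000; Catoni, 2004).

> **Algorithm 2 (Two-step aggregation).** The input includes a promotion factor $\eta>1$.
>
> 1. *Fit and screen.* For each $j$, let $g_j$ be the one-inclusion predictor of $\mathcal H^j$ trained on $\lfloor n_1/2\rfloor$ positives and $\lfloor n_0/2\rfloor$ negatives. Put $g_j=\emptyset$ if $\mathcal H^j$ does not fit them. Let $J$ be the set of $j$ for which $g_j$ flags at most $\tau=24d+4\log M$ of the remaining negatives. If $J$ is empty, output $\emptyset$.
> 2. *Aggregate.* Let $X_1,\dots,X_m$ be the remaining positives. For $0\le i\le m$, put
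> $$
> w_{ij}=\eta^{\sum_{l\le i}g_j(X_l)},\qquad
> \phi_i(x)=\log_\eta\frac{\sum_{j\in J}w_{ij}\,\eta^{g_j(x)}}{\sum_{j\in J}w_{ij}} .
> $$
> Output $\hat h=\{x:m^{-1}\sum_{i<m}\phi_i(x)\ge1/2\}$.

**Theorem 4.** Let $R=a_0/a_1\ge1$. Algorithm 2 with $\eta=2\sqrt R$ achieves $(n_1,n_0,\epsilon_1,\epsilon_0)$ whenever
$$
a_1\ge768\Big\{d+\frac{\log M}{\log(eR)}\Big\}.
$$

The cost of choosing among the models is divided by the logarithm of the imbalance. Theorem 1 shows that this is optimal for two basic classes. An $s$-sparse halfspace is a set $\{x\in\mathbb R^p:\alpha+\beta^{\mathrm T}x\ge0\}$ in which $\beta$ has at most $s$ nonzero entries.

**Theorem 5.** Let $n_1,n_0\ge16$, $0<\epsilon_1,\epsilon_0\le1/512$, and $R=a_0/a_1\ge1$.

1. *Sparse halfspaces.* Let $10\le s\le p$ and
$$
\Psi=s\Big\{1+\frac{\log(p/s)}{\log(eR)}\Big\}.
$$
The quadruple is achievable if $a_1\ge2304\Psi$, and only if $a_1\ge\Psi/5760$. When $a_0<a_1$, the same statement holds with the subscripts exchanged.
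2. *Monotone conjunctions on $\{0,1\}^p$.* The quadruple is achievable if $a_1\ge768\{1+p/\log(eR)\}$, and only if $a_1\ge p/\{768\log(eR)\}-1$.

Take $\epsilon_1=\epsilon_0$ in part 1. For $16\le n_1\le n_0$, the optimal worst-class error is then of order
$$
\min\Big[1,\ \frac s{n_1}\Big\{1+\frac{\log(p/s)}{\log(en_0/n_1)}\Big\}\Big].
$$
For balanced data this is the usual rate, since the VC dimension is of order $s\log(ep/s)$ (Abramovich and Grinshtein, 2019). If $n_0/n_1\ge(p/s)^c$ for a fixed $c>0$, the rate is $O(s/n_1)$, as if the active variables were known. Uniform undersampling to a balanced sample then loses a factor of order $\log(ep/s)$.

**Remark 3.** Kearns et al. (1987) showed that conjunctions cannot be learned from polynomially many negatives alone. Part 2 shows that, at fixed accuracy, polynomially many negatives reduce the number of positives from order $p$ to order $p/\log p$, and no further.

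### 4.1 Limitation of linear classifiers

Weighting, resampling, penalizing or shifting the threshold of a linear model still produces a halfspace. None of these methods attains the gain in Theorem 5.

**Proposition 1.** Let $r=s\{1+\lfloor\log_2(p/s)\rfloor\}$. Suppose that a learner for $s$-sparse halfspaces always outputs a convex set, and achieves $(n_1,n_0,\epsilon_1,\epsilon_0)$ with $\epsilon_0<1$. Then, whatever the value of $n_0$,
$$
\epsilon_1\ge\frac{\min(r-1,n_1)}{16n_1}.
$$

## 5 Conclusion and limitations

We characterized the error rates that can be guaranteed with given numbers of positive and negative examples. The swap dimension gives the answer for every class, and counting traces with few positives gives it up to a logarithm. For sparse halfspaces, negatives can pay for selecting the variables, but positives are still needed for fitting their coefficients. The results have three limitations.

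- They concern the realizable case. We do not characterize the trade-off under label noise or misspecification.
- They are statistical. Algorithm 1 may enumerate exponentially many traces, and Algorithm 2 fits every submodel. We do not know which parts of the achievable region can be reached in polynomial time.
- The constants are not optimized. Theorem 1 also does not resolve error rates below a constant multiple of $1/n_1$ or $1/n_0$, so it does not replace the theory of learning with exactly one-sided error.

## Appendix A. Details of mathematical proofs

### A.1 Proof of Theorem 1

Fix $b\ge1$. For a finite set $S$, a subset $A\subseteq S$ and $x\in S\setminus A$, let $\psi_S(A,x)$ be the output of Algorithm 1 with positives $A$, negatives $S\setminus(A+x)$ and test point $x$. The families $\mathcal F_j$ depend only on $S$ and $|A|$.

**Lemma 1.** (a) For every $A\subseteq S$, at most $b$ points $x\in S\setminus A$ have $\psi_S(A,x)=1$.

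(b) For every $B\in\mathcal H_S$, at most $\kappa(|B|,|S\setminus B|,b)$ points $x\in B$ have $\psi_S(B-x,x)=0$.

*Proof.* (a) Let $Y$ be the set of these points, and assume that it is nonempty. Choose $x\in Y$ for which $A+x$ is deleted first, say at step $j$. Then $A+z\in\mathcal F_j$ for every $z\in Y$. Since $x$ is not $b$-swappable in $A+x$ relative to $\mathcal F_j$, we have $|Y|-1<b$.

(b) Let $B$ be deleted at step $j$. The number of such points is $\nu_b(B;\mathcal F_j)$, which is the minimum of $\nu_b(\cdot\,;\mathcal F_j)$. Definition 1 bounds this minimum. ∎

#### A.1.1 Upper bound

We use the forward and backward martingale argument of Aden-Ali et al. (2023), after interleaving the two samples at random.

Put $L=\log(6/\delta)$. If $n_1\le40L$, the output $\emptyset$ satisfies both bounds. If $n_0\le40L$, the output $\mathcal X$ does. Otherwise put
$$
q=\frac{n_1}{n_1+n_0},\qquad T=\Big\lfloor\frac{n_1+n_0}4\Big\rfloor\ge\frac{n_1+n_0}5 .
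$$
Draw independent Bernoulli$(q)$ labels $y_1,\dots,y_{2T}$, and let $X_i$ be the next unused example of class $y_i$. Let $g_i$ be the classifier given by Algorithm 1 on the first $i$ examples. The learner outputs the majority vote of $g_T,\dots,g_{2T-1}$. If a sample is exhausted, it outputs $\emptyset$.

For the analysis, extend both samples to infinite sequences, so that the pairs $W_i=(X_i,y_i)$ are i.i.d. Let $E$ be the event that the $2T$ labels contain fewer than $n_1$ ones and fewer than $n_0$ zeros. The expected counts are at most $n_1/2$ and $n_0/2$. Chernoff's bound gives
$$
\mathbb P(E^c)\le e^{-n_1/6}+e^{-n_0/6}\le2e^{-L}.
$$

Let $E_i$ be the event that the first $i$ labels contain at most $n_1$ ones and at most $n_0$ zeros. Define
$$
\xi_i=\mathbf 1\{E_i,\ y_i=1,\ g_{i-1}(X_i)=0\},\qquad
\mu_i=\mathbb E(\xi_i\mid W_1,\dots,W_{i-1}).
$$
All sums below are over $T<i\le2T$.

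Let $\mathcal G_i$ be the $\sigma$-field generated by the multiset $\{W_1,\dots,W_i\}$ and by $W_{i+1},\dots,W_{2T}$. The event $E_i$ and the variables $\xi_{i+1},\dots,\xi_{2T}$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the pair $W_i$ is a uniform element of the multiset. A repeated point is always classified correctly. Lemma 1(b), applied to the set of distinct points, therefore gives $\mathbb E(\xi_i\mid\mathcal G_i)\le\kappa/i$. Conditioning successively on $\mathcal G_{T+1},\mathcal G_{T+2},\dots$ yields
$$
\mathbb E\exp\Big(\sum\xi_i\Big)\le\exp\{(e-1)\kappa\log2\}.
$$
In the forward direction, $\mathbb E(e^{-\xi_i}\mid W_1,\dots,W_{i-1})\le\exp\{-(1-e^{-1})\mu_i\}$, so
$$
\mathbb E\exp\Big\{(1-e^{-1})\sum\mu_i-\sum\xi_i\Big\}\le1 .
$$
Two applications of Markov's inequality show that, with probability at least $1-2e^{-L}$,
$$
\sum\mu_i\le\frac{(e-1)\kappa\log2+2L}{1-e^{-1}}\le2\kappa+4L .
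$$
On $E$, we have $\mu_i=q\,\mathrm{FN}(g_{i-1})$. The error of a majority vote is at most twice the average error of its members. Hence
$$
\mathrm{FN}(\hat h)\le\frac{2(2\kappa+4L)}{qT}\le\frac{20\kappa+40L}{n_1}.
$$

For false positives, repeat the argument with $\xi_i=\mathbf 1\{y_i=0,\ g_{i-1}(X_i)=1\}$. Lemma 1(a) replaces $\kappa$ by $b$, and $q$ is replaced by $1-q$. The total failure probability is at most $6e^{-L}=\delta$. ∎

#### A.1.2 Lower bound

We may assume that $\kappa\ge2$. Let $(S,\mathcal F)$ attain the maximum in Definition 1. Fix $B_0\in\mathcal F$, $u\in B_0$ and $v\in S\setminus B_0$, and put
$$
\mathcal F'=\{B\in\mathcal F:u\in B,\ v\notin B\}.
$$
For $A\subseteq S$ with $u\in A$, let $N(A)=\{x\in S\setminus A:A+x\in\mathcal F'\}$. Let $\mathcal L$ be the family of such sets $A$ with $|N(A)|\ge b$.

Each $B\in\mathcal F'$ has at least $\kappa-1$ points $x\ne u$ that are $b$-swappable relative to $\mathcal F$. Each such $x$ has at least $b-1$ replacements other than $v$. Together with $x$ itself, they show that $B-x\in\mathcal L$. Therefore
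$$
\sum_{A\in\mathcal L}|N(A)|\ge(\kappa-1)|\mathcal F'|. \tag{3}
$$

For $B\in\mathcal F'$, let $P_1^B$ give mass $1/(8n_1)$ to each point of $B-u$ and the remaining mass to $u$. Let $P_0^B$ give mass $1/(8n_0)$ to each point of $(S\setminus B)-v$ and the remaining mass to $v$. This pair is realizable.

Consider a learner that achieves the quadruple. Let $f(B,x)$ be the probability, under $(P_1^B,P_0^B)$, that it meets both error targets and misclassifies $x$. Then
$$
\sum_{x\in B-u}f(B,x)\le8a_1,\qquad
\sum_{x\in(S\setminus B)-v}f(B,x)\le8a_0\le\frac b8 . \tag{4}
$$

Let $x,z\in N(A)$ be distinct. The laws of the training data under $A+x$ and $A+z$ are at total variation distance at most $n_1/(8n_1)+n_0/(8n_0)=1/4$. The point $x$ is positive under the first and negative under the second. Under each, the learner misses its targets with probability at most $1/8$. Hence
$$
f(A+x,x)+f(A+z,x)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .
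$$
For $A\in\mathcal L$, fix one $z\in N(A)$ and sum over $x\in N(A)-z$. The second bound in (4) and $|N(A)|\ge b\ge2$ give
$$
\sum_{x\in N(A)}f(A+x,x)\ge\frac{|N(A)|-1}2-\frac b8\ge\frac{|N(A)|}8 .
$$
Now sum over $A\in\mathcal L$. By the first bound in (4), the left side is at most $8a_1|\mathcal F'|$. By (3), the right side is at least $(\kappa-1)|\mathcal F'|/8$. Thus $a_1\ge(\kappa-1)/64$. ∎

### A.2 Proofs of Theorem 2 and Corollary 2

**Part 1.** Let $(S,\mathcal F)$ attain $\kappa(m,n,b)$. Fix $B_0\in\mathcal F$ and put $Z=S\setminus B_0$, so that $|Z|\le n$. Define
$$
\mathcal T_j=\{B\cap Z:B\in\mathcal F,\ |B\cap Z|=j\}\subseteq\mathcal H_Z .
$$
Then $\mathcal T_0=\{\emptyset\}$. Let $j<k$ and $K=B\cap Z\in\mathcal T_j$. Since $B$ has more than $j$ swappable points, one of them lies in $B_0$. Since $|B_0\setminus B|=j$, at least $b-j$ of its replacements $z$ lie in $Z\setminus K$. Each gives a set $K+z\in\mathcal T_{j+1}$. A member of $\mathcal T_{j+1}$ arises from at most $j+1$ sets $K$, so
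$$
(j+1)|\mathcal T_{j+1}|\ge(b-j)|\mathcal T_j| .
$$
Induction gives $|\mathcal T_k|\ge\binom bk$.

**Part 2.** Write $\kappa=\kappa(k,n,b)$, and assume that $\Pi(n,k)>0$. Let $\mathcal T$ be a family of $\Pi(n,k)$ traces of size $k$ on a set $S_0$ with $|S_0|\le n$. Put $w_j=j!/(4b)^j$. Since $k\le2b$, we have $w_{j-1}\ge2w_j$ for $1\le j\le k$. For $S\subseteq S_0$, define
$$
\mathcal T_S=\{B\cap S:B\in\mathcal T\}\subseteq\mathcal H_S,\qquad
V(S)=\sum_{B\in\mathcal T_S}w_{|B|}.
$$
Choose $S$ to maximize $V$, so that $V(S)\ge w_k\Pi(n,k)$. Let $\mu(B)=w_{|B|}/V(S)$, a probability distribution on $\mathcal T_S$, and let $\lambda=\mathbb E_\mu|B|$. We first bound $\lambda$.

For $x\in B\in\mathcal T_S$, call $(B,x)$ *paired* if $B-x\in\mathcal T_S$. Deleting $x$ from $S$ merges each paired $B$ with $B-x$, and turns each unpaired $B$ into a new member of size $|B|-1$. By maximality, for each $x\in S$,
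$$
0\ge V(S-x)-V(S)=\sum_{B:\,(B,x)\text{ unpaired}}(w_{|B|-1}-w_{|B|})-\sum_{B:\,(B,x)\text{ paired}}w_{|B|}.
$$
The paired sets thus carry at least half the weight of the sets containing $x$. Summing over $x$ gives
$$
\sum_{(B,x)\text{ paired}}\mu(B)\ge\frac\lambda2 .
$$
Split this sum according to the value of $\psi_S(B-x,x)$. By Lemma 1(b), the terms with value 0 contribute at most $\kappa$. By Lemma 1(a), each $A\in\mathcal T_S$ equals $B-x$ in at most $b$ terms with value 1, and each of those terms equals $\mu(A)(|A|+1)/(4b)$. They contribute at most $(\lambda+1)/4$ in total. Hence $\lambda\le4\kappa+1$.

Put $\rho=n/(2b)\ge1$. The members of size $j$ have total weight at most $\binom njw_j\le(\rho/2)^j$. By Jensen's inequality,
$$
\rho^{-\lambda}\le\mathbb E_\mu\rho^{-|B|}\le\frac1{V(S)}\sum_{j\ge0}2^{-j}=\frac2{V(S)} .
$$
Thus $w_k\Pi(n,k)\le2\rho^{4\kappa+1}$, as claimed.

**Corollary 2.** The first inequality follows from part 1. For the second, let $k=\min\{m,D(n,10b)\}\le2b$, and assume that $k\ge1$. Then
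$$
\Pi(n,k)\ge\binom{10b}k\ge\frac{(8b)^k}{k!}.
$$
Part 2 and monotonicity of $\kappa$ give $2^{k-1}\le\rho^{4\kappa(m,n,b)+1}$. ∎

### A.3 Proof of Theorem 3

We use a bound of Alon and Shikhelman (2016). For fixed $t\ge j\ge2$, a graph on $n$ vertices with no complete bipartite subgraph $K_{t,t}$ has $O(n^{j-j(j-1)/(2t)})$ cliques of size $j$.

**The class.** Consider a random graph on $N$ vertices with edge probability $\pi_N=N^{-1/(2d)}$. The expected number of copies of $K_{5d,5d}$ is at most $N^{10d}\pi_N^{25d^2}\to0$. A set of $i\le d$ vertices has a Binomial$(N-i,\pi_N^i)$ number of common neighbors, and $N\pi_N^i\ge\sqrt N$. By Chernoff's bound and a union bound, for every large $N$ there is a graph $G_N$ on $N$ vertices such that:

- $G_N$ contains no $K_{5d,5d}$;
- every set of $i\le d$ vertices has at least $N\pi_N^i/2$ common neighbors.

Let $G$ be the disjoint union of these graphs. It contains no $K_{5d,5d}$. Let $\mathcal H$ consist of its cliques with at most $d$ vertices, including the empty set. Cliques of size $d$ exist by the second property, so the VC dimension is $d$.

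**Lower bound.** For $1\le j\le d$, take the family of all $j$-cliques of $G_N$. Each vertex of such a clique has at least $N\pi_N^{j-1}/2-1$ replacements. For large $N$, this gives
$$
\kappa(j,N,\lceil64N\pi_N^j\rceil)\ge j .
$$
Take $N=n_0$ and $j=\lfloor64a_1\rfloor+2$. Then $j\le65a_1\le\min(d,n_1)$. If some $\epsilon_0\le\pi_N^j$ were achievable, Theorem 1 would give $a_1\ge(j-1)/64>a_1$. Hence
$$
\epsilon_0^*\ge n_0^{-j/(2d)}\ge n_0^{-33a_1/d}.
$$

**Upper bound.** Now take $j=\lfloor a_1/100\rfloor+1$. Then $3\le j\le d$ and $j-1\ge a_1/150$. Every trace of size $j$ is a clique, so
$$
\Pi(n_0,j)=O\big(n_0^{\,j-j(j-1)/(10d)}\big).
$$
There is therefore an integer $b\ge j$ with $b=O(n_0^{1-(j-1)/(10d)})$ and $\binom bj>\Pi(n_0,j)$. The implied constants depend only on $d$. Theorem 2 gives $\kappa(n_1,n_0,b)\le j-1$. Since $20(j-1)+160\le a_1$, Theorem 1 provides a learner with $\mathrm{FN}\le\epsilon_1$ and
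$$
\mathrm{FP}\le\frac{20b+160}{n_0}=O\big(n_0^{-a_1/(1500d)}\big),
$$
with probability at least $7/8$. This is below $n_0^{-a_1/(2000d)}$ for large $n_0$. ∎

### A.4 Proof of Theorem 4

Let $g_*$ be the predictor fitted in a submodel that contains the target. By (1), $\mathbb E\,\mathrm{FN}(g_*)\le2d/n_1$, and $g_*$ flags at most $d$ of the remaining negatives in expectation. It is therefore discarded with probability at most $d/\tau\le1/24$.

A candidate with $\mathrm{FP}(g_j)>4\tau/n_0$ flags at least $2\tau$ of the remaining negatives in conditional expectation. By Chernoff's bound, it survives with probability at most $e^{-\tau/4}$. The probability that any such candidate survives is at most $Me^{-\tau/4}=e^{-6d}\le1/24$.

Put $\bar\phi=m^{-1}\sum_{i<m}\phi_i$, and let $\bar g_i$ be the average of the surviving $g_j$ with weights $w_{ij}$. Then $0\le\phi_i\le1$ and
$$
\phi_i=\log_\eta\{1+(\eta-1)\bar g_i\}\le\frac{\eta-1}{\log\eta}\,\bar g_i\le\eta\,\bar g_i .
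$$
If all survivors have false positive rate at most $4\tau/n_0$, Markov's inequality gives
$$
\mathrm{FP}(\hat h)\le2\int\bar\phi\,dP_0\le\frac{8\eta\tau}{n_0}\le\frac{192\eta(d+\log M)}{n_0}. \tag{5}
$$

If $g_*$ survives, the logarithms in the definition of $\phi_i$ telescope:
$$
\sum_{i=1}^m\phi_{i-1}(X_i)=\log_\eta\frac{\sum_{j\in J}w_{mj}}{|J|}\ge\sum_{i=1}^mg_*(X_i)-\log_\eta M .
$$
Each $X_i$ is independent of step 1 and of $X_1,\dots,X_{i-1}$. Also, $\mathrm{FN}(\hat h)\le2\int(1-\bar\phi)\,dP_1$ and $m\ge n_1/2$. Taking expectations gives
$$
\mathbb E\big[\mathrm{FN}(\hat h)\,\mathbf 1\{g_*\text{ survives}\}\big]\le\frac{4(d+\log_\eta M)}{n_1}.
$$
By Markov's inequality and a union bound, with probability at least $1-3/24$, both (5) and $\mathrm{FN}(\hat h)\le96(d+\log_\eta M)/n_1$ hold.

Finally, put $Q=d+\log M/\log(eR)$. We have $\log\eta\ge\frac12\log(eR)$ and $\log(eR)\le2\sqrt R$. Hence
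$$
d+\log_\eta M\le2Q,\qquad \eta(d+\log M)\le2\sqrt R\,\log(eR)\,Q\le4RQ .
$$
Both error targets are met when $a_1\ge768Q$. ∎

### A.5 Proof of Theorem 5

**Sufficiency.** Apply Theorem 4. For sparse halfspaces, take $d=s+1$ and $M=\binom ps\le(ep/s)^s$, so that $d+\log M/\log(eR)\le3\Psi$. For conjunctions, take $d=1$ and $M=2^p$.

For necessity, we use the following consequence of Theorem 1.

**Lemma 2.** Under the conditions of Theorem 5, suppose that the quadruple is achievable for a class with an $r\times\lceil2R\rceil$ array. Then $a_1>(r-4)/128$.

*Proof.* Put $k=\lfloor64a_1\rfloor+2$, $b=\lfloor64a_0\rfloor+2\ge k$, and $t=\lceil b/k\rceil$. Then
$$
\frac bk\le\frac{64a_0+2}{64a_1+1}\le2R,\qquad k\le n_1,\qquad 2kt\le4b\le256a_0+8\le n_0 .
$$
If $r\ge2k$, the class has a $2k\times t$ array, and (2) gives $\kappa(n_1,n_0,b)\ge k$. Theorem 1 would then give $a_1\ge(k-1)/64>a_1$. Hence $r<2k\le128a_1+4$. ∎

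From now on, let $t=\lceil2R\rceil$, so that $t+1\le4R\le(eR)^2$.

**Sparse halfspaces.** We construct two arrays, using classifiers of the form $\beta^{\mathrm T}x\ge1$.

For the first, let row $i\le\lfloor s/2\rfloor$ consist of $t$ distinct unit vectors supported on coordinates $2i-1$ and $2i$. On these coordinates, set $\beta$ equal to the vector chosen from the row, or to zero if none is chosen. This gives an $\lfloor s/2\rfloor\times t$ array.

For the second, let $\ell=\lfloor\log(p/s)/\log(t+1)\rfloor$. Take $s$ disjoint blocks of coordinates, each indexed by the functions $f:\{1,\dots,\ell\}\to\{0,\dots,t\}$. For $i\le s$, $l\le\ell$ and $1\le j\le t$, the $j$th point of row $(i,l)$ has coordinate $\mathbf 1\{f(l)=j\}$ at index $f$ of block $i$, and is zero elsewhere. A choice of at most one point from each row defines one function $f_i$ for each block, with value 0 for an unused row. It is realized by the vector $\beta$ with a single 1 at index $f_i$ of each block $i$. This gives an $s\ell\times t$ array.

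Let $r$ be the larger number of rows, and put $y=\log(p/s)/\log(eR)$. If $y<2$, then $r\ge s/3\ge\Psi/9$. If $y\ge2$, then $r\ge s\lfloor y/2\rfloor\ge sy/4\ge\Psi/6$. Since $r\ge5$, Lemma 2 gives $a_1>r/640\ge\Psi/5760$.

The complements of $s$-sparse halfspaces have the same finite traces as the halfspaces themselves. Both bounds therefore remain valid when the labels are exchanged.

**Conjunctions.** Let $q=\lceil\log_2(t+1)\rceil\le3\log(eR)$, and take $r=\lfloor p/(2q)\rfloor$ disjoint blocks of $2q$ variables. In block $i$, choose distinct $q$-subsets $C_{i0},\dots,C_{it}$. For $1\le j\le t$, the $j$th point of row $i$ equals the indicator of $C_{ij}$ on block $i$, and equals one elsewhere. The conjunction of the variables in $\bigcup_iC_{ij_i}$ accepts exactly point $j_i$ of row $i$, or no point of that row if $j_i=0$. This is an $r\times t$ array with $r\ge p/\{6\log(eR)\}-1$. Lemma 2 completes the proof. ∎

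### A.6 Proof of Proposition 1

Put $\ell=\lfloor\log_2(p/s)\rfloor$. Take $s$ disjoint blocks of coordinates, each indexed by the vectors $f\in\{\pm1\}^{\ell+1}$ with $f(1)=1$. For each block and each $l\le\ell+1$, form the point with coordinate $f(l)$ at index $f$ of that block, and zero elsewhere. Call these points $v_1,\dots,v_r$. For every $\sigma\in\{\pm1\}^r$, one entry $\pm1$ in each block gives an $s$-sparse $\beta$ with $\beta^{\mathrm T}v_i=\sigma_i$ for all $i$.

Let $k=\min(r-1,n_1)$, and let $P_0$ be the point mass at the origin. For $\sigma\in\{\pm1\}^k$, let $P_1^\sigma$ give mass $1/(4n_1)$ to each $\sigma_iv_i$, $i\le k$, and the remaining mass to $v_r$. Each pair $(P_1^\sigma,P_0)$ is realizable. Let $F(\sigma,i)$ be the probability, under this pair, that the learner meets both targets and misses $\sigma_iv_i$. Then $\sum_{i\le k}F(\sigma,i)\le4a_1$.

An output that meets the targets excludes the origin. Being convex, it cannot contain both $v_i$ and $-v_i$. Let $\sigma'$ differ from $\sigma$ only at $i$. The two laws of the training data are at total variation distance at most $1/4$, so
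$$
F(\sigma,i)+F(\sigma',i)\ge\mathbb P_\sigma(\sigma_iv_i\notin\hat h)+\mathbb P_{\sigma'}(\sigma_iv_i\in\hat h)-\tfrac14\ge\tfrac12 .
$$
Averaging over $\sigma$ and summing over $i$, as in Assouad's method, gives $k/4\le4a_1$. ∎
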